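# Consistency and minimax rates for Mondrian Forests by counting corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Mourtada, Gaïffas and Scornet [12], which state that online Mondrian Forests are universally consistent and attain the minimax rate for Lipschitz functions in every dimension. First, we reduce the geometry to one elementary formula, the probability that a fixed box is not cut. The cells are counted through their lower corners on a finite grid, and the count factorizes over the coordinates. Second, the symmetry between the test point and the training points gives a single risk bound, which implies both consistency and the rate. The argument starts from the definition of the algorithm and quotes no result on Mondrian processes or partitioning estimates. It also gives smaller constants.

## 1 Introduction

Random Forests [6] predict by combining randomized decision trees. In a *Mondrian Forest* [11], the trees are drawn from the Mondrian process [16]. They can be updated as the data arrive, and their size is governed by a *lifetime* $\lambda$. Mourtada, Gaïffas and Scornet [12] proved that a suitably increasing lifetime $\lambda_n$ makes the forest universally consistent. They also proved that $\lambda_n\asymp n^{1/(d+2)}$ yields the minimax rate $n^{-2/(d+2)}$ for Lipschitz functions on $[0,1]^d$, whatever the distribution of the features.

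The central difficulty is to show that a Mondrian tree has $O(\lambda^d)$ cells on average. This is a global property of a branching process in which each cell splits at a rate that depends on its shape.

In this paper, we derive it from a local one: a box $B$ stays uncut with probability $e^{-\lambda|B|}$, where $|B|$ is the sum of its side lengths. Since the exponent is additive, a point of a grid is separated from its lower neighbours *independently* in the $d$ directions. The expected number of grid points that are the lower corner of their cell is therefore a product of $d$ sums, each at most $1+\lambda$. The same formula, applied to segments, shows that the cells are small. A symmetry argument then gives Proposition 1, from which the three theorems of [12] follow under their original assumptions (Theorems 1–3 below).

**Related work.** The proof in [12] controls the bias through the restriction theorem for Mondrian processes and their description as Poisson processes in dimension one. It counts the cells by a comparison with a Yule process [2], sharpened by covering the cube with small boxes and applying the restriction theorem again. The rate then relies on a variance bound from [1]. Consistency is proved separately, from general theorems in [5, 9].

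The same authors later obtained the exact mean number of cells, $(1+\lambda)^d$, by a longer coupling argument [13]. O'Reilly and Tran [15] extended this count and the rates to oblique cuts, using stationary tessellations, typical cells and mixed volumes. Subsequent work builds on these descriptions of the cells to study inference [7], pointwise rates [4] and covariate shift [8]. The proof below needs none of these tools, and recovers the exact mean as a by-product.

Several of our ingredients are known.

- The formula for an uncut box is a special case of the restriction theorem [16], and also appears in the theory of STIT tessellations [14]. We prove it by the usual competing clocks (see [3]).
- Measuring a cell along the axes comes from [12]. The independence across directions is part of the cell distribution found in [13].
- Counting cells through an extreme vertex is a classical device for hyperplane mosaics (see [17, Chapter 10]).
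- Exchangeability is used in [5, 12] to prove consistency. Conditioning on the features is standard for partitioning estimates [10, Chapter 4], and our approximation step is Stone's [18].
- The passage to classification follows [9, Theorem 6.5].

What we believe to be new is the corner count on the grid generated by the sample, and the resulting derivation of all three theorems from the uncut-box formula alone.

## 2 Setting and notation

**Statistical setting.** Let $(X_0,Y_0),(X_1,Y_1),\dots$ be i.i.d. copies of a pair $(X,Y)\in[0,1]^d\times\mathbf R$. At step $n$, the pairs $1,\dots,n$ form the training sample and the pair $0$ is the test point. The law $\mu$ of $X$ is arbitrary, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We assume that $f(x)=\mathbb E[Y\mid X=x]$ is bounded and that $\mathrm{Var}(Y\mid X)\le\sigma^2$ almost surely. The risk of a randomized estimate $\hat f$ is
$$R(\hat f)=\mathbb E\big(\hat f(X_0)-f(X_0)\big)^2 .$$
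Lipschitz constants refer to the Euclidean norm.

In *classification*, $Y\in\{0,1\}$ and $f(x)=\mathbb P(Y=1\mid X=x)$. The assumptions above then always hold, with $\|f\|_\infty\le1$ and $\sigma^2=1/4$. We write $L(g)$ for the error probability of a classifier $g$ given the training sample. The Bayes classifier is $g^*=\mathbf 1_{\{f>1/2\}}$, with error $L^*$.

**Trees and forests.** A *box* is a product of $d$ intervals, possibly reduced to points. A tree partitions $[0,1]^d$ into boxes, called *cells*, and $A(x)$ denotes the cell of $x$. The tree estimate at $x$ is the mean of the training labels in $A(x)$, or $0$ if there are none. A forest of $K\ge1$ trees, with estimates $\hat f_n^{(1)},\dots,\hat f_n^{(K)}$, returns
$$\hat f_n=\frac1K\sum_{k=1}^K\hat f_n^{(k)} .$$

Two forest classifiers appear in [12]. One thresholds each $\hat f_n^{(k)}$ at $1/2$ and takes a majority vote. The other thresholds $\hat f_n$ at $1/2$. We let $\hat g_n$ denote either one, with ties broken arbitrarily.

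## 3 The online Mondrian Forest algorithm

### 3.1 The Mondrian process

A *cut* of a box $A$ is a pair $(j,s)$, where $s$ belongs to the $j$-th side of $A$. It divides $A$ into $A\cap\{x_j\le s\}$ and $A\cap\{x_j>s\}$. The cuts of $A$ form $d$ intervals, of total length $|A|$.

The partition $\mathrm{MP}(\lambda)$ is sampled as follows. The cube $[0,1]^d$ is born at time $0$. A box $A$ born at time $\tau$ draws a waiting time $E\sim\mathrm{Exp}(|A|)$. If $\tau+E>\lambda$, then $A$ is a cell of the partition. Otherwise, $A$ is divided by a uniformly chosen cut. Its two parts are born at time $\tau+E$ and continue independently.

This procedure stops almost surely. Indeed, each waiting time has a conditional density bounded by $d$, so a given node of depth $k$ is born by time $\lambda$ with probability at most $(d\lambda)^k/k!$. Hence depth $k$ is reached with probability at most $(2d\lambda)^k/k!$, which tends to $0$.

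We call a box *uncut* if it is contained in a single cell. The next lemma is all we need to know about the law of the partition.

**Lemma 1** (Uncut boxes). *Under $\mathrm{MP}(\lambda)$, a closed box $B\subset[0,1]^d$ is uncut with probability $e^{-\lambda|B|}$.*

The proof is in Appendix A.

### 3.2 Online tree growing

Let $(\lambda_n)$ be an increasing sequence of positive lifetimes, and set $\lambda_0=0$. When the $n$-th observation arrives, the algorithm of [12] restarts the above procedure in every cell at time $\lambda_{n-1}$, runs it until time $\lambda_n$, and refits the cells. By the lack of memory of the exponential law, each of the $K$ partitions at step $n$ has law $\mathrm{MP}(\lambda_n)$. The partitions are independent of the data.

## 4 Universal consistency of Mondrian Forests

**Theorem 1.** *If $\lambda_n\to\infty$ and $\lambda_n^d/n\to0$, then $R(\hat f_n)\to0$. In classification, for every distribution of $(X,Y)$, we have $L(\hat g_n)\to L^*$ in mean, and hence in probability.*

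The proof rests on two consequences of Lemma 1, established in Appendices B and C. The first controls the bias and the second controls the variance.

**Lemma 2** (Cell radius). *Let $\rho(x)=\sup_{z\in A(x)}\|z-x\|_2$. Under $\mathrm{MP}(\lambda)$, we have $\mathbb E\,\rho(x)^2\le 4d/\lambda^2$ for every $x\in[0,1]^d$.*

**Lemma 3** (Occupied cells). *Under $\mathrm{MP}(\lambda)$, the expected number of cells that meet a given finite subset of $[0,1]^d$ is at most $(1+\lambda)^d$.*

Together they give the following bound, proved in Appendix D. It requires no regularity of $f$.

**Proposition 1.** *Let $v=\max(2\sigma^2,\|f\|_\infty^2)$. For all $n,K\ge1$ and every $C$-Lipschitz function $h$ on $[0,1]^d$,*
$$R(\hat f_n)\le R(\hat f_n^{(1)})\le 4\Big(\|f-h\|_\mu+\frac{C\sqrt d}{\lambda_n}\Big)^2+v\,\frac{(1+\lambda_n)^d}{n+1}.\tag{1}$$

Theorem 1 follows by taking $h$ close to $f$ (Appendix E).

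## 5 Minimax rates for Lipschitz functions

Taking $h=f$ in (1) proves the main theorem.

**Theorem 2.** *If $f$ is $C$-Lipschitz, then for all $n,K\ge1$,*
$$R(\hat f_n)\le\frac{4dC^2}{\lambda_n^2}+v\,\frac{(1+\lambda_n)^d}{n+1},\tag{2}$$
*with $v\le1$ in classification. In particular, if $\lambda_n\asymp n^{1/(d+2)}$, then $R(\hat f_n)=O(n^{-2/(d+2)})$.*

No estimate has a worst-case risk of smaller order over the Lipschitz class (see [10, Chapter 3] and [19]). As in [12], this classical lower bound serves only to identify the rate as minimax.

*Remark 1.* Inequality (2) implies the regression bound of [12, Proposition 4]. That bound has the same first term, and its second term is
$$\frac{1+e^d(1+\lambda_n)^d}{n}\,\big(2\sigma^2+9\|f\|_\infty^2\big).$$
The square on $\|f\|_\infty$ is absent in [12], but homogeneity requires it.

The rate for the classification error is also derived in Appendix E.

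**Theorem 3.** *In classification, if $f$ is Lipschitz and $\lambda_n\asymp n^{1/(d+2)}$, then*
$$\mathbb E\,L(\hat g_n)-L^*=o\big(n^{-1/(d+2)}\big).$$

The distribution of $(X,Y)$ is fixed in this statement. By Markov's inequality, the same rate holds in probability.

## 6 Conclusion and future work

Consistency and the Lipschitz minimax rate follow from three properties of a Mondrian partition: it is independent of the data, its cells are boxes, and it satisfies Lemma 1. The proofs apply unchanged to any finite random partition with these properties, such as the grid formed by $d$ independent Poisson processes of intensity $\lambda$.

We bound the risk of a forest by that of one tree. The argument therefore does not give the faster rates that large forests achieve for smoother functions [13, 15]. It would be interesting to find an equally elementary cell count for oblique cuts, where the product structure is lost.

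---

## Appendix A. Proof of Lemma 1: uncut boxes

Let $A$ be a box of the construction that contains $B$. The cuts of $A$ that divide $B$ have total length $|B|$, and the others have total length $|A|-|B|$. We may therefore sample the waiting time and the cut of $A$ with two independent exponential clocks, of rates $|B|$ and $|A|-|B|$. We wait until one rings, and draw the cut uniformly from the corresponding class. A clock of rate $0$ never rings.

If the clock of rate $|A|-|B|$ rings first, then $B$ lies in one of the two parts of $A$. By lack of memory, the time left on the other clock is again $\mathrm{Exp}(|B|)$, independently of the past. That clock can thus be kept running for the part that contains $B$.

In this way, a single clock $T\sim\mathrm{Exp}(|B|)$, started at time $0$, serves all the successive boxes that contain $B$. The tree is finite, so this sequence of boxes ends. It ends with a cut through $B$ if $T\le\lambda$, and with a cell containing $B$ if $T>\lambda$. The latter event has probability $e^{-\lambda|B|}$. ∎

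## Appendix B. Proof of Lemma 2: radius of the cells

For each of the $2d$ directions $u=\pm e_j$, let $r_u=\sup\{t\ge0: x+tu\in A(x)\}$. If $r_u>t$, then the segment $[x,x+tu]$ lies in the cube and is uncut. Lemma 1 gives $\mathbb P(r_u>t)\le e^{-\lambda t}$, so $\mathbb E\,r_u^2\le2/\lambda^2$. Since $A(x)$ is a box, $\rho(x)^2\le\sum_u r_u^2$, and the claim follows. ∎

## Appendix C. Proof of Lemma 3: counting corners

Enlarge the given set to a finite grid $G=G_1\times\dots\times G_d\subset[0,1]^d$. For $s\in G_j$ with $s>\min G_j$, let $\delta_j(s)$ be the gap between $s$ and its predecessor in $G_j$. A point $x\in G$ has a *lower neighbour* $x-\delta_j(x_j)e_j$ for each $j$ in
$$J(x)=\{j:x_j>\min G_j\}.$$
Call $x$ a *corner* if none of its lower neighbours lies in $A(x)$. Every cell that meets $G$ contains a corner, namely a grid point of that cell with the smallest sum of coordinates. It thus suffices to count corners.

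Fix $x\in G$. For $j\in J(x)$, let $U_j$ be the event that the $j$-th lower neighbour lies in $A(x)$. Let $I\subset J(x)$. Since cells are boxes, all the events $U_j$, $j\in I$, occur exactly when the box spanned by $x$ and the corresponding neighbours is uncut. By Lemma 1,
$$\mathbb P\Big(\bigcap_{j\in I}U_j\Big)=\prod_{j\in I}e^{-\lambda\delta_j(x_j)} .$$
So the $U_j$ are independent, and $x$ is a corner with probability $\prod_{j\in J(x)}\big(1-e^{-\lambda\delta_j(x_j)}\big)$. Summing over $x\in G$ gives
$$\mathbb E\,\#\{\text{corners}\}=\prod_{j=1}^d\Big(1+\sum_{s\in G_j,\ s>\min G_j}\big(1-e^{-\lambda\delta_j(s)}\big)\Big)\le(1+\lambda)^d,\tag{3}$$
because $1-e^{-t}\le t$ and the gaps of each $G_j$ add up to at most $1$. ∎

*Remark 2.* Although we do not need it, (3) also gives the exact count of [13, Proposition 2]. A cell that meets $G$ contains exactly one corner, its coordinatewise smallest grid point. For $G=\{0,1/m,\dots,1\}^d$, the expected number of such cells is therefore $\big(1+m(1-e^{-\lambda/m})\big)^d$. Almost surely every cell has nonempty interior. Monotone convergence along $m=2^k$ then shows that the expected number of cells is $(1+\lambda)^d$.

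## Appendix D. Proof of Proposition 1: the risk bound

The trees are identically distributed, so the first inequality in (1) follows from convexity. Consider one tree, with lifetime $\lambda=\lambda_n$.

For $0\le i\le n$, let $N_i$ be the number of indices $j\in\{0,\dots,n\}\setminus\{i\}$ such that $X_j\in A(X_i)$. With the convention $0/0=0$, set
$$W_i=\frac{\mathbf 1_{\{X_i\in A(X_0)\}}}{N_0}\quad(1\le i\le n),\qquad b=\sum_{i=1}^nW_i\big(f(X_i)-f(X_0)\big).$$
The tree predicts $\sum_iW_iY_i$ at $X_0$. Given the partition and $X_0,\dots,X_n$, the labels are independent, with means $f(X_i)$ and variances at most $\sigma^2$. The conditional mean squared error is thus at most $b^2+\sigma^2/N_0$ if $N_0\ge1$, and equals $f(X_0)^2$ if $N_0=0$. In both cases it is at most $b^2+v/(N_0+1)$. Hence
$$R(\hat f_n^{(1)})\le\mathbb E\,b^2+v\,\mathbb E\frac1{N_0+1}.\tag{4}$$

**Variance.** Each cell that meets $\{X_0,\dots,X_n\}$ contributes exactly $1$ to $\sum_{i=0}^n1/(N_i+1)$. By exchangeability, and by Lemma 3 applied conditionally on $X_0,\dots,X_n$,
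$$\mathbb E\frac1{N_0+1}=\frac1{n+1}\,\mathbb E\sum_{i=0}^n\frac1{N_i+1}\le\frac{(1+\lambda)^d}{n+1}.\tag{5}$$

**Bias.** If $f$ is $C$-Lipschitz, then $|b|\le C\rho(X_0)$, so $\mathbb E\,b^2\le4dC^2/\lambda^2$ by Lemma 2. With (4) and (5), this already proves Theorem 2.

In general, let $r=|f-h|$. Since $\sum_iW_i\le1$,
$$|b|\le C\rho(X_0)+r(X_0)+\sum_{i=1}^nW_i\,r(X_i).$$
Exchanging $X_0$ and $X_i$ leaves $W_i$ unchanged, because $N_i=N_0$ when these two points share a cell. Together with the Cauchy–Schwarz inequality, this gives
$$\mathbb E\Big(\sum_iW_i\,r(X_i)\Big)^2\le\sum_i\mathbb E\big[W_i\,r(X_i)^2\big]=\sum_i\mathbb E\big[W_i\,r(X_0)^2\big]\le\|r\|_\mu^2 .$$
By Minkowski's inequality and Lemma 2,
$$(\mathbb E\,b^2)^{1/2}\le \frac{2C\sqrt d}{\lambda}+2\|r\|_\mu .$$
Inserting this bound and (5) into (4) proves (1). ∎

## Appendix E. Proofs of Theorems 1 and 3: consistency and classification

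Write $R_n=R(\hat f_n^{(1)})$ and $\Delta=|f(X_0)-1/2|$. Let $F$ be the event $\{\hat g_n(X_0)\ne g^*(X_0)\}$. Predicting the label opposite to $g^*(X_0)$ raises the conditional error probability by $2\Delta$, so
$$\mathbb E\,L(\hat g_n)-L^*=2\,\mathbb E[\Delta\mathbf 1_F].\tag{6}$$

If thresholding a number at $1/2$ gives the label opposite to $g^*(X_0)$, then that number is at distance at least $\Delta$ from $f(X_0)$. On $F$, this applies to at least half of the tree estimates when $\hat g_n$ is the majority vote, and to their average otherwise. In both cases,
$$\Delta^2\mathbf 1_F\le\frac2K\sum_{k=1}^K\big(\hat f_n^{(k)}(X_0)-f(X_0)\big)^2,\qquad\text{so}\qquad\mathbb E[\Delta^2\mathbf 1_F]\le2R_n.\tag{7}$$

**Proof of Theorem 1.** By (1), $\limsup_nR_n\le4\|f-h\|_\mu^2$ for every Lipschitz function $h$. Lipschitz functions are dense in $L^2(\mu)$ for every Borel probability measure $\mu$ on the cube. Hence $R(\hat f_n)\le R_n\to0$. In classification, (6), (7) and the Cauchy–Schwarz inequality give
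$$\mathbb E\,L(\hat g_n)-L^*\le2\sqrt{2R_n}\to0 .$$
Since $L(\hat g_n)\ge L^*$, this is convergence in mean. ∎

**Proof of Theorem 3.** Fix $\varepsilon>0$ and split (6) over the events $\{0<\Delta\le\varepsilon\}$ and $\{\Delta>\varepsilon\}$. Use the Cauchy–Schwarz inequality on the first, and $\Delta\le\Delta^2/\varepsilon$ on the second. By (7),
$$\mathbb E\,L(\hat g_n)-L^*\le2\sqrt{2R_n\,\mathbb P(0<\Delta\le\varepsilon)}+\frac{4R_n}{\varepsilon}.$$
Inequality (1) with $h=f$ gives $R_n\le c\,n^{-2/(d+2)}$ for some constant $c$. Therefore
$$\limsup_{n\to\infty}\ n^{1/(d+2)}\big(\mathbb E\,L(\hat g_n)-L^*\big)\le2\sqrt{2c\,\mathbb P(0<\Delta\le\varepsilon)} .$$
The right-hand side tends to $0$ as $\varepsilon\to0$. ∎
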